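# Speed Versus Drift in Resilient Finite-Time Consensus: Sharp Limits for Memoryless Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Signum feedback with trimming has been proposed to reach resilient consensus in a time proportional to the initial disagreement. We ask whether any protocol can keep this speed and remain safe once chattering is taken into account. The setting is scalar integrators, memoryless time-invariant feedback, $F$-local adversaries with $F\ge1$, and Krasovskii solutions. On every $(F+1)$-robust digraph with $n$ agents, a protocol that settles from disagreement $v$ within time $v/\rho$ allows the agreed value to drift at speed at least $\rho F/(n-F)$. The obstruction is sharp: on a $(2F+1)$-robust digraph, a settling time $v/\alpha+\omega(v)$ on a bounded range of $v$, with $\omega$ positive and nondecreasing, is attainable without drift exactly when $\omega(v)/v\to\infty$ as $v\to0$. On complete robust graphs we find the least ratio of drift to convergence speed, over all protocols for malicious adversaries and over anonymous protocols for Byzantine ones. We also find it asymptotically on vertex-transitive expanders whose algebraic connectivity is close to the degree and large relative to $F$.

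## I. Introduction

In resilient consensus, the normal agents of a network must agree on a value within the range of their initial states, although some neighbors may lie. Discrete-time solutions go back to approximate agreement [1], and were extended to incomplete networks in [2], [3]. In continuous time, a Lipschitz trimming rule gives asymptotic agreement [4].

Usevitch and Panagou [5] pass a trimmed sum through a sign function. Their protocol, the FTRC-P, comes with two guarantees on $(2F+1)$-robust digraphs: the range of the normal states never expands, and its length shrinks at a constant rate $\alpha$. Both are derived by evaluating the control law at the current state. They therefore concern trajectories that satisfy the closed-loop equation almost everywhere, and do not cover the sliding motions that arise from chattering.

Such motions matter even without adversaries. Wei et al. [6], the closest earlier work, showed that a signum protocol from [7] has Filippov solutions that agree and then slide along the consensus line. Li et al. [8] found exact consensus times for the sum-of-signs protocol on disturbed digraphs, and observed travelling patterns in its discretization. Without adversaries, however, sliding is curable. In [6] it is removed by making one root agent's feedback continuous. On a connected undirected graph, the sum-of-signs protocol [9] has a linear settling time and does not slide. A variant tolerates uncooperative agents when some agents are trusted [10].

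This paper asks whether the FTRC-P can be cured as well, by any memoryless feedback whatsoever. It cannot. An agent that lags slightly behind must catch up on its own, because the others cannot tell it from an adversary. If the agents take turns lagging, the whole network moves. To our knowledge, neither this obstruction nor its cost has been identified before. For memoryless time-invariant protocols and $F\ge1$, our contributions are the following:

- We prove a lower bound on drift for every protocol on every $(F+1)$-robust digraph. For bounded degree, it does not vanish as the network grows.
- We determine, on $(2F+1)$-robust digraphs and for bounded initial disagreement, exactly how much must be added to the settling time of [5] to remove drift.
- We identify optimal protocols on complete robust graphs: the sum of signs against malicious agents and, among anonymous protocols, a median rule against Byzantine agents. The sum of signs is also asymptotically optimal on strong vertex-transitive expanders of degree much larger than $F$.

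Section II formulates the problem and Section III states the results. Section IV exhibits drift in a noise-free sampled implementation, and Section V concludes. The proofs are in the Appendix.

## II. Notation and Problem Formulation

Let $\mathcal D=(\mathcal V,\mathcal E)$ be a digraph on $n\ge2$ agents, and let $\mathcal V_i$ be the set of in-neighbors of $i$. We write $\mathbf 1$ for the all-ones vector, $\mathbf 1_S$ for the indicator vector of $S$, and $\langle w\rangle_S$ for the mean of the entries of $w$ indexed by $S$. The open ball is $\mathbb B(x,\epsilon)$, and $\overline{\mathrm{co}}$ is the closed convex hull. Throughout, $F\ge1$.

**Definition 1** ([2]). A set $S\subseteq\mathcal V$ is *$r$-reachable* if some $i\in S$ has $|\mathcal V_i\setminus S|\ge r$. The digraph is *$r$-robust* if, of any two disjoint nonempty sets, one is $r$-reachable. A set $A$ is *$F$-local* if $|\mathcal V_i\cap A|\le F$ for all $i\notin A$.

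We call $A$ *admissible* if it is $F$-local and $A\ne\mathcal V$. We use three elementary facts.

- In an $(F+1)$-robust digraph no two admissible sets cover $\mathcal V$, since their complements would violate robustness. In particular, $n\ge2F+1$.
- In an $r$-robust digraph with $r\ge2$, every in-degree is at least $r$.
- The complete graph is $r$-robust exactly when $n\ge2r-1$.

### A. Problem Formulation

The adversaries form an unknown admissible set $A$, and $\mathcal N=\mathcal V\setminus A$ is the set of normal agents. Each $i\in\mathcal N$ obeys

$$\dot x_i=u_i=f_i\big(x_i,(x_j^i)_{j\in\mathcal V_i}\big),$$

where $x_j^i$ is the value that $i$ receives from $j$. Normal agents send their states. *Byzantine* adversaries send arbitrary values. *Malicious* adversaries send arbitrary values too, but the same one to every out-neighbor.

The family $(f_i)$ is a *protocol*. It may depend on the graph and on the agents' labels, and it need not be continuous. On a complete graph, a protocol is *anonymous* if all agents use the same function and that function is symmetric in the received values.

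For $x\in\mathbb R^{\mathcal N}$, let $G_A(x)$ be the set of all input vectors $(u_i)_{i\in\mathcal N}$ that the adversaries can produce at state $x$.

**Assumption 1.** For every admissible $A$, the map $G_A$ is locally bounded.

A *solution* for $A$ is an absolutely continuous function satisfying, almost everywhere, the Krasovskii inclusion

$$\dot x\in K_A(x):=\bigcap_{\epsilon>0}\overline{\mathrm{co}}\;G_A(\mathbb B(x,\epsilon)).\tag{1}$$

Let $M$ and $m$ be the largest and smallest normal states, attained on the sets $S_M$ and $S_m$, and let $V=M-m$.

**Definition 2.** Fix a threat model. Each requirement below applies to all solutions, for all admissible sets.

- A protocol has *drift at most $\delta$* if $\dot M\le\delta$ and $\dot m\ge-\delta$ almost everywhere.
- It *closes at speed $\rho$* if $\dot V\le-\rho$ almost everywhere on $\{V>0\}$.
- Its *settling time* $T(v)$ is the infimum of the $\tau$ such that $V(0)\le v$ implies $V(t)=0$ for all $t\ge\tau$.

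Zero drift is equivalent to the usual safety condition that the states stay in $[m(0),M(0)]$. Closing at speed $\rho$ implies $T(v)\le v/\rho$.

In the FTRC-P, agent $i$ discards the $F$ largest received values above $x_i$, or all of them if there are fewer, and does likewise below $x_i$. It then applies

$$u_i=\alpha\,\mathrm{sign}(s_i),\qquad s_i=\sum_{j\text{ retained}}\big(g(x_j^i)-g(x_i)\big),\tag{2}$$

with $g$ strictly increasing. The guarantees in [5] are the pointwise counterparts of $\delta=0$ and $\rho=\alpha$.

**Problem 1.** Which settling times are compatible with zero drift? How small can $\delta/\rho$ be?

We write $\kappa_{\rm mal}$ and $\kappa_{\rm Byz}$ for the infimum of $\delta/\rho$, over protocols with drift at most $\delta$ that close at speed $\rho>0$, in the two threat models. Clearly $\kappa_{\rm mal}\le\kappa_{\rm Byz}$.

### B. Justification for the Solution Concept

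Krasovskii solutions describe the effect of vanishing measurement errors [11]. For the FTRC-P on a $(2F+1)$-robust digraph, this effect can be seen directly.

Suppose that there are no adversaries, but that each agent uses and broadcasts a slightly wrong reading of its own state. Start at consensus and split $\mathcal V$ into $\lceil n/F\rceil$ blocks of size at most $F$. Give the first block the error $-\epsilon$. The other agents discard its values and stay put, while the block climbs by $\epsilon$ in time $\epsilon/\alpha$. Repeat with each block in turn, keeping the earlier errors, and finally reset all errors to zero together.

The network is again at consensus, higher by $\epsilon$. Repeating the cycle moves it at average speed $\alpha/\lceil n/F\rceil$, however small $\epsilon$ is.

### C. Review of Discontinuous Systems Theory

The map $K_A$ is locally bounded, has a closed graph, and takes nonempty compact convex values. It is therefore upper semicontinuous, and the following result applies.

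**Proposition 1** ([12, §7]). *Let $K$ be upper semicontinuous on an open set $U\subseteq\mathbb R^k$, with nonempty compact convex values. Then $\dot x\in K(x)$ has a solution from every point of $U$. Each solution can be continued for as long as it stays in a compact subset of $U$.*

## III. Main Results

We begin with two tools. The first produces solutions, and the second bounds them.

**Lemma 1.** *Let $A$ be admissible, in either threat model.*

1. *If $w\in K_\emptyset(x)$, then $w_{\mathcal N}\in K_A(x_{\mathcal N})$. Hence every adversary-free solution restricts to a solution for $A$.*
2. *Let $Y\subseteq\mathbb R^{\mathcal N}$ be a subspace and $H\subseteq Y$ a closed convex set. Then $\{x\in Y:K_A(x)\cap H\ne\emptyset\}$ is closed. Any nonempty subset of it that is open in $Y$ contains a solution, defined on a nontrivial interval, with $\dot x\in H$ almost everywhere.*

*Proof.* See Appendix A.

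**Lemma 2.** *Suppose that, for every admissible $A$ and every $x$, all $y$ near $x$ and all $u\in G_A(y)$ satisfy*

$$\langle u\rangle_{S_M(x)}\le\delta,\qquad \langle u\rangle_{S_m(x)}\ge-\delta,$$

*and also $\langle u\rangle_{S_M(x)}-\langle u\rangle_{S_m(x)}\le-\rho$ whenever $V(x)>0$. Then the protocol has drift at most $\delta$ and closes at speed $\rho$.*

*Proof.* See Appendix B.

Under (1), the FTRC-P can be steered to any value.

**Proposition 2.** *Let $\mathcal D$ be $(2F+1)$-robust, and let $A$ be any set of $F$ malicious agents. Under (2), $c(t)\mathbf 1$ is a solution for every function $c$ with Lipschitz constant at most $\alpha F/(n-F)$.*

*Proof.* See Appendix C.

Our first theorem shows that drift is not peculiar to (2). Define

$$\mu=\max_{\pi}\ \min_{i\in\mathcal V}\ \Pr_{A\sim\pi}[i\in A],$$

where $\pi$ ranges over probability distributions on admissible sets. Thus $1/\mu$ is the fractional covering number of $\mathcal V$ by admissible sets.

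**Theorem 1.** *Let $\mathcal D$ be $(F+1)$-robust and put $p=\max\{F/(n-F),\mu\}$. In either threat model, consider any protocol and any $\rho$ with*

$$0<\rho<\limsup_{v\downarrow0}\,v/T(v).$$

*Then, for some admissible $A$, there is a solution $c(t)\mathbf 1$ on a nontrivial interval with $c$ monotone and $|\dot c|\ge p\rho$ almost everywhere. Consequently, every protocol with drift at most $\delta$ satisfies*

$$\delta\ \ge\ p\,\limsup_{v\downarrow0}\frac{v}{T(v)},\tag{3}$$

*and $\kappa_{\rm mal}\ge p$.*

*Proof.* See Appendix D.

**Remark 1.** If all in-degrees and out-degrees are at most $d$, then $\mu\ge F/d^2$, whatever the size of the network. Indeed, $d^2$ colors suffice to color the agents greedily so that no in-neighborhood repeats a color. The union of $F$ randomly chosen color classes is then admissible.

By (3), zero drift forces $T(v)/v\to\infty$ as $v\downarrow0$. The next theorem is a converse.

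**Theorem 2.** *Let $\mathcal D$ be $(2F+1)$-robust, let $\alpha,R>0$, and let $\omega:(0,R]\to(0,\infty)$ be nondecreasing. In either threat model, the following are equivalent:*

1. *Some protocol has zero drift and $T(v)\le v/\alpha+\omega(v)$ for all $v\in(0,R]$.*
2. *$\omega(v)/v\to\infty$ as $v\downarrow0$.*

*When they hold, one may take $u_i=\phi(s_i)$, where $s_i$ is as in (2) with $g(x)=x$, and $\phi$ is continuous with $|\phi|\le\alpha$. This protocol settles in finite time from every initial state.*

*Proof.* See Appendix E.

The term $v/\alpha$ cannot be reduced if the inputs are bounded by $\alpha$. An agent that starts at distance $v$ from an otherwise agreed network might be an adversary, so zero drift forces it to travel the whole distance alone. Theorem 2 also shows that discontinuous feedback attains no settling bound of this form that continuous feedback cannot attain.

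We now allow drift and ask how little suffices. Consider the sum-of-signs protocol [9],

$$u_i=\sum_{j\in\mathcal V_i}\mathrm{sign}(x_j^i-x_i).\tag{4}$$

On a complete graph, consider also

$$u_i=\mathrm{sat}\left(\frac{n_i^+-n_i^-}{n-n_i^+-n_i^-}\right).\tag{5}$$

Here $n_i^+$ and $n_i^-$ count the received values strictly above and strictly below $x_i$, and $\mathrm{sat}$ clips to $[-1,1]$. In the absence of ties, (5) moves each agent toward the median at unit speed.

**Theorem 3.** *Let $\mathcal D$ be complete.*

1. *If $n\ge2F+1$, then $\kappa_{\rm mal}=F/(n-F)$, and (4) attains it.*
2. *If $n\ge4F+1$, the least value of $\delta/\rho$ over anonymous protocols in the Byzantine model is*

$$\frac{F}{n-F}\cdot\frac{n-F-1}{n-2F},\tag{6}$$

*and (5) attains it.*

*Proof.* See Appendix F.

For $F=1$ the two values coincide, so (5) is optimal among all protocols. For $F\ge2$, sending different values to different agents strictly helps the adversaries against anonymous protocols. Without anonymity, Theorems 1 and 3 determine $\kappa_{\rm Byz}$ to within the second factor in (6), which is less than $3/2$.

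Our last theorem shows that $\mu$ is the right quantity on sparse, well-connected graphs.

**Theorem 4.** *Let $\mathcal D$ be an undirected vertex-transitive graph of degree $d$ whose second smallest Laplacian eigenvalue satisfies $\lambda>6F$. Then $\mu n$ is the size of a largest admissible set, and*

$$\mu\ \le\ \kappa_{\rm mal}\ \le\ \kappa_{\rm Byz}\ \le\ \frac{d}{\lambda-6F}\,\mu .$$

*Protocol (4) achieves the upper bound.*

*Proof.* See Appendix G.

Ramanujan Cayley graphs [13] have $\lambda\ge d-2\sqrt{d-1}$. On them, both optimal ratios equal $(1+o(1))\mu$ when $F/d\to0$, uniformly in $n$.

**Remark 2.** Theorems 1, 2, 3(1) and 4 also hold for Filippov solutions; see Appendix H. Proposition 2 and the lower bound in Theorem 3(2) are claimed only for Krasovskii solutions.

## IV. Simulations

The following run of the sampled FTRC-P is computed exactly and involves no measurement error. Take the complete graph on five agents, which is $3$-robust, with $F=1$ and $g(x)=x$. Inputs are held constant over a sampling period $h$. One malicious agent always broadcasts a value above all the normal states.

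If the normal states are $y_1<y_2<y_3<y_4$, then (2) moves the lowest two agents up and the highest down. The third moves in the direction of $y_2+y_4-2y_3$. In units of $\alpha h/5$ we obtain:

| Time | Normal states | Directions |
|---|---|---|
| $0$ | $(0,1,3,6)$ | $(+,+,+,-)$ |
| $h$ | $(5,6,8,1)$ | $(+,+,-,+)$ |
| $2h$ | $(10,11,3,6)$ | $(-,-,+,+)$ |
| $3h$ | $(5,6,8,11)$ | as at time $0$ |

The last row is the first shifted by $\alpha h$, so the pattern repeats forever. The normal agents stay within $2\alpha h$ of one another and diverge at average speed $\alpha/3$, for every $h>0$. All comparisons are strict, so this happens on an open set of initial states. The adversary's value is discarded by every agent at every step.

## V. Conclusion

For memoryless time-invariant feedback under (1), tolerating even one adversary makes a linear settling time incompatible with safety. Safety is recovered by any added delay that dominates the disagreement near zero. If drift is accepted instead, its least ratio to the closing speed is known exactly in the cases of Theorem 3, and nearly so in those of Theorem 4. We have not determined this ratio on general digraphs, or whether labels can improve on (6) when $F\ge2$. Controllers with memory are outside our model.

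## VI. Appendix

### A. Proof of Lemma 1

If each adversary $k$ broadcasts $y_k$, the normal agents apply the same inputs as in the adversary-free network at state $y$. So the projection of $G_\emptyset(y)$ lies in $G_A(y_{\mathcal N})$. Projection is linear and continuous, so this inclusion passes to (1).

The set in the second claim is closed because $K_A$ is locally bounded and has a closed graph. On a relatively open subset of it, the map $x\mapsto K_A(x)\cap H$ satisfies Proposition 1 in the space $Y$. ∎

### B. Proof of Lemma 2

The hypotheses are closed linear inequalities in $u$, so they hold on $K_A(x)$. Consider a time at which $x$, $M$ and $m$ are differentiable and (1) holds. For $i\in S_M$, the nonnegative function $M-x_i$ vanishes at that time, so $\dot M=\dot x_i$. Hence $\dot M=\langle\dot x\rangle_{S_M}$, and similarly $\dot m=\langle\dot x\rangle_{S_m}$. ∎

### C. Proof of Proposition 2

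Let $B\subseteq\mathcal N$ have $F$ elements. Consider the state $c\mathbf 1-\epsilon\mathbf 1_B$, with the adversaries broadcasting $c$. An agent outside $B$ discards every value different from its own, so its input is $0$. An agent in $B$ receives at least $F+1$ higher values and no lower ones, so its input is $\alpha$.

Thus $\alpha\mathbf 1_B\in K_A(c\mathbf 1)$, and in the same way $-\alpha\mathbf 1_B\in K_A(c\mathbf 1)$. Averaging over $B$ shows that $K_A(c\mathbf 1)$ contains the segment with endpoints $\pm\frac{\alpha F}{n-F}\mathbf 1$, for every $c$. ∎

### D. Proof of Theorem 1

*Step 1: a random pair of suspects.* We construct random admissible sets $A,B$ and constants $\theta_i\in(0,1]$ such that the vector with entries $z_i=\theta_i(\mathbf 1_B-\mathbf 1_A)_i$ satisfies

$$\mathbb E[z_i\mid A]=p\ \ (i\notin A),\qquad \mathbb E[z_i\mid B]=-p\ \ (i\notin B).\tag{7}$$

If $p=F/(n-F)$, let $(A,B)$ be a uniformly random pair of disjoint $F$-element sets, and put $\theta_i=1$. Otherwise $p=\mu$. In that case draw $A$ and $B$ independently from an optimal $\pi$, and put $\theta_i=\mu/\Pr[i\in A]$.

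*Step 2: velocities forced by fast settling.* Fix $c\in\mathbb R$ and an outcome $(A,B)$. Choose $v_k\downarrow0$ with $T(v_k)<\tau_k:=v_k/\rho$. Let $x^k$ be an adversary-free solution starting at $c\mathbf 1-v_kz$. By local boundedness and Proposition 1, for large $k$ it exists on $[0,\tau_k]$ and stays within $O(v_k)$ of $c\mathbf 1$.

The entries of $z$ lie in $[0,1]$ outside $A$ and in $[-1,0]$ outside $B$. By Lemma 1(1), the restrictions of $x^k$ to $\mathcal V\setminus A$ and to $\mathcal V\setminus B$ are therefore solutions with initial disagreement at most $v_k$. Both are at consensus at time $\tau_k$. These two sets of agents intersect, so all agents outside $A\cap B$ then share one value $c_k$. For each such agent,

$$\frac{x_i^k(\tau_k)-x_i^k(0)}{\tau_k}=\frac{c_k-c}{\tau_k}+\rho z_i .$$

By upper semicontinuity and convexity, the distance from the mean velocity of $x^k$ to $K_\emptyset(c\mathbf 1)$ tends to zero. Passing to a subsequence, we obtain $w^{A,B}\in K_\emptyset(c\mathbf 1)$ and a scalar $\gamma^{A,B}$ with

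$$w_i^{A,B}=\gamma^{A,B}+\rho z_i\qquad(i\notin A\cap B).\tag{8}$$

*Step 3: averaging.* Suppose that $\mathbb E\gamma^{A,B}\ge0$. Some outcome $A$ then has $\mathbb E[\gamma^{A,B}\mid A]\ge0$. The vector $\mathbb E[w^{A,B}\mid A]$ lies in $K_\emptyset(c\mathbf 1)$ by convexity. By (7) and (8), its entries outside $A$ all equal one number $\beta\ge p\rho$. Lemma 1(1) gives $\beta\mathbf 1\in K_A(c\mathbf 1)$.

If instead $\mathbb E\gamma^{A,B}<0$, conditioning on $B$ gives an outcome $B$ and a number $\beta\le-p\rho$ with $\beta\mathbf 1\in K_B(c\mathbf 1)$.

*Step 4: a drifting solution.* For each admissible $A$ and each sign, let

$$C_A^\pm=\{c:\ \pm\beta\mathbf 1\in K_A(c\mathbf 1)\text{ for some }\beta\ge p\rho\}.$$

These finitely many sets are closed by Lemma 1(2), and they cover $\mathbb R$ by Step 3. Hence one of them contains an open interval. Lemma 1(2), with $Y=\mathrm{span}(\mathbf 1)$, yields the required solution.

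Letting $\rho$ increase to the limit superior proves (3). A protocol that closes at speed $\rho$ has $v/T(v)\ge\rho$, so $\kappa_{\rm mal}\ge p$. ∎

### E. Proof of Theorem 2

If the first statement holds, (3) gives $T(v)/v\to\infty$, and the second follows. For the converse it suffices to treat Byzantine adversaries.

Let $u_i=\phi(s_i)$, where $\phi$ is continuous, odd, nondecreasing, bounded, and positive on $(0,\infty)$. The trimmed sum $s_i$ is globally Lipschitz in its arguments. So if $s_i\le\sigma$ at $x$ for all adversarial values, then $w_i\le\phi(\sigma)$ for all $w\in K_A(x)$. The same is true of lower bounds.

Since $A$ is $F$-local, all retained values lie in $[m,M]$. Therefore $n(m-x_i)\le s_i\le n(M-x_i)$. It follows that the drift is zero, that $V$ is nonincreasing, and that $|\dot x_i|\le\phi(nV)$.

The next lemma combines a propagation argument as in [3] with a moving barrier. Put $Q=(2n)^n$.

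**Lemma 3.** *If $V(0)=v>0$ and $0<\epsilon\le v$, then at time $\tau=v/(4\phi(nv))$,*

$$V(\tau)\le v+\epsilon-\frac v4\cdot\frac{\phi(\epsilon/Q)}{\phi(nv)}.\tag{9}$$

*Proof.* Let $\mathcal L$ be the set of normal agents that start at or below the midpoint of $[m(0),M(0)]$, and let $\mathcal H=\mathcal N\setminus\mathcal L$. From each of these sets, repeatedly delete an agent that has at least $F+1$ normal in-neighbors outside the current set. If both processes stopped at nonempty sets, neither set would be $(2F+1)$-reachable, which is impossible.

We treat the case where $\mathcal H$ is exhausted, as the other is symmetric. Let the order of deletion be $i_1,\dots,i_r$. Each $i_k$ has $F+1$ in-neighbors in $\mathcal L\cup\{i_1,\dots,i_{k-1}\}$. Put

$$\epsilon_k=\epsilon/(2n)^k,\qquad \beta=\phi(\epsilon/Q),\qquad \bar M(t)=M(0)+\epsilon-\beta t .$$

For $t\le\tau$ and $j\in\mathcal L$, the speed bound and $\beta\le\phi(nv)$ give

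$$x_j(t)\le M(0)-v/2+\phi(nv)t\le \bar M(t)-\epsilon_0 .$$

Let $W=\max_k(x_{i_k}+\epsilon_k-\bar M)$, so that $W(0)\le0$. At almost every $t\le\tau$ with $W(t)>0$, a maximizing index $k$ satisfies $\dot W=\dot x_{i_k}+\beta$.

Put $\hat M=\bar M+W=x_{i_k}+\epsilon_k$. All normal states are at most $\hat M$. Moreover, $F+1$ in-neighbors of $i_k$ have states at most $\hat M-\epsilon_{k-1}<x_{i_k}$, and at least one such value is retained. Hence

$$s_{i_k}\le n\epsilon_k-\epsilon_{k-1}=-n\epsilon_k\le-\epsilon/Q ,$$

so $\dot W\le0$. Thus $W\le0$ on $[0,\tau]$, and $M(\tau)\le\bar M(\tau)$. Since $m$ is nondecreasing, (9) follows. ∎

*Small disagreement.* Suppose also that $\phi(s)/\sqrt s$ is nonincreasing on $(0,\infty)$. Take $\epsilon=\zeta v$ with $\zeta=1/(64nQ)$. The ratio of values of $\phi$ in (9) is then at least $\sqrt{\zeta/(nQ)}=8\zeta$, so $V(\tau)\le(1-\zeta)v$.

Apply this repeatedly. For $j=0,1,\dots$, the $j$th window starts at a disagreement $v_j\le(1-\zeta)^jv$. Its length is at most $v_j/\phi(v_j)\le(v/\phi(v))\sqrt{v_j/v}$. Summing, and noting that $v/\phi(v)$ is nondecreasing, we get

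$$T(v)\le C\,\frac{v}{\phi(v)}\quad\text{for all }v>0,\qquad C=\frac1{1-\sqrt{1-\zeta}}.\tag{10}$$

The constant $C$ depends only on $n$.

*Choice of $\phi$.* Let $q(v)=2Cv/\omega(v)$, which tends to $0$ as $v\downarrow0$. Choose $v_*\in(0,R]$ with $q\le\alpha$ on $(0,v_*]$. Then choose $\epsilon_*\in(0,v_*/8]$ with $8\epsilon_*R/(\alpha v_*)\le\omega(v_*)/2$. For $s\ge0$ define

$$\phi(s)=\min\Big\{\alpha,\ \alpha\sqrt{Qs/\epsilon_*}+\sup_{0<v\le v_*}q(v)\min\{1,\sqrt{s/v}\}\Big\},$$

and extend $\phi$ to an odd function.

Then $\phi$ is nondecreasing and $\phi(s)/\sqrt s$ is nonincreasing, which makes $\phi$ continuous on $(0,\infty)$. Splitting the supremum at $v=\sqrt s$ shows that $\phi(s)\to0$ as $s\downarrow0$. For $v\le v_*$ we have $\phi(v)\ge q(v)$, so (10) gives $T(v)\le\omega(v)/2$.

*Large disagreement.* Let $v_*<v\le R$. Note that $\phi=\alpha$ on $[\epsilon_*/Q,\infty)$. While the current disagreement $v'$ exceeds $v_*$, apply Lemma 3 with $\epsilon=\epsilon_*$. A window of length $\tau=v'/(4\alpha)$ reduces $V$ by at least

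$$v'/4-\epsilon_*\ge\alpha\tau(1-4\epsilon_*/v_*).$$

So $V$ falls to $v_*$ within time

$$\frac{v}{\alpha(1-4\epsilon_*/v_*)}\le\frac v\alpha+\frac{8\epsilon_*R}{\alpha v_*}\le\frac v\alpha+\frac{\omega(v_*)}2 .$$

Adding $T(v_*)\le\omega(v_*)/2$ gives $T(v)\le v/\alpha+\omega(v)$. ∎

### F. Proof of Theorem 3

On the complete graph, the admissible sets are those of size $a\le F$. In the two upper bounds we apply Lemma 2, writing $k=|S_M(x)|$ and $l=|S_m(x)|$. For $y$ near $x$, the agents of $S_M(x)$ lie strictly above all other normal agents, and those of $S_m(x)$ lie strictly below.

*Part 1.* Under (4), the signs exchanged within $S_M(x)$ cancel in pairs. So the normal agents contribute $-(n-a-k)$ to $\langle u\rangle_{S_M(x)}$, and likewise $n-a-l$ to $\langle u\rangle_{S_m(x)}$. The adversaries contribute at most $F$ in absolute value to each mean. The drift is therefore at most $F$.

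If $V(x)>0$, each broadcast value contributes no more to the upper mean than to the lower one, because $\mathrm{sign}$ is monotone. The difference of the means is thus at most $k+l-2(n-a)\le-(n-F)$. Hence $\delta/\rho=F/(n-F)$ is attained, matching Theorem 1.

*Part 2, upper bound.* Put $\varphi_r=\mathrm{sign}(2r-n-1)$. This sequence is nondecreasing, and $\sum_{r=1}^s\varphi_r=-\min\{s,n-s\}$ for $0\le s\le n$. It follows that (5) is the mean of $\varphi_r$ over $n_i^++1\le r\le n-n_i^-$. These are the ranks, counted from the top, of the values equal to $y_i$ in agent $i$'s view.

Suppose that the normal agents with state $y_i$ occupy ranks $r_1,\dots,r_2$ among the normal agents. Then $n_i^++1\le r_1+a$ and $n-n_i^-\le r_2+a$. The mean of a nondecreasing sequence over an interval is nondecreasing in both endpoints. So $u_i$ is at most the mean of $\varphi_{r+a}$ over $r_1\le r\le r_2$. Summing over $S_M(x)$ gives

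$$\langle u\rangle_{S_M(x)}\le\frac1k\sum_{r=1}^k\varphi_{r+a}=\chi(k):=\max\Big\{-1,\ 1-\frac{n-2a}{k}\Big\}.$$

By symmetry, $\langle u\rangle_{S_m(x)}\ge-\chi(l)$. Since $k,l\le n-a$, the drift is at most $F/(n-F)$.

If $V(x)>0$, then $k+l\le n-a$, so $1/k+1/l\ge4/(n-a)$. Considering the two branches of $\chi$, we find

$$\chi(k)+\chi(l)\le-\min\Big\{2,\ \frac{n-2a}{n-a-1},\ \frac{2(n-3a)}{n-a}\Big\}.$$

Both fractions decrease in $a$. For $n\ge4F+1$,

$$\frac{2(n-3F)}{n-F}\ge\frac{n-2F+1}{n-F}\ge\frac{n-2F}{n-F-1},$$

and the last fraction is at most $1$. So (5) closes at speed $(n-2F)/(n-F-1)$, which gives the ratio (6).

*Part 2, lower bound.* Let an anonymous protocol $f$ have drift at most $\delta$ and close at speed $\rho$. Fix a set $A$ of size $F$ and a number $\eta>0$. Put $\nu=n-F$ and $\ell=n-2F$, and number the normal agents $1,\dots,\nu$. We write $b^{[k]}$ for $k$ copies of $b$.

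*Step 1: a generic point.* Call $c$ *good* if every $w\in K_A(c\mathbf 1)$ satisfies

$$|\langle w\rangle_{\mathcal N}|<\delta+\eta.\tag{11}$$

Call a pair $(b,c)$ with $b\ne c$ *good* if every $w\in K_A(b,c^{[\nu-1]})$ satisfies

$$\mathrm{sign}(c-b)\big(w_1-\langle w\rangle_{\mathcal N\setminus\{1\}}\big)>\rho-\eta.\tag{12}$$

By anonymity, $K_A$ commutes with permutations of the normal agents. By convexity, a vector violating (11) can therefore be taken in $\mathrm{span}(\mathbf 1)$, and one violating (12) can be taken of the form $(w_1,w_2^{[\nu-1]})$.

Apply Lemma 1(2) to these two subspaces, treating each sign separately. An open set of bad points would contain a solution that violates the drift bound. An open set of bad pairs would contain one that violates the closing speed. So the good points are open and dense in $\mathbb R$, and the good pairs are open and dense in $\mathbb R^2$.

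For each integer $k\ge1$, the set of $c$ having a good pair $(b,c)$ with $0<c-b<1/k$ is then open and dense. The same holds with $b$ and $c$ on opposite sides. By Baire's theorem, some good $c$ has good pairs $(b,c)$ with $b$ approaching $c$ from both sides. After a translation, $c=0$.

*Step 2: agents at zero.* For $\xi,\xi'\in\mathbb R^F$, put $\Gamma(\xi,\xi')=f(0;0^{[\ell-1]},\xi,\xi')$. This function is symmetric in $\xi$ and $\xi'$. We may assume that

$$\text{for every }\xi\text{ there is }\xi'\text{ with }\Gamma(\xi,\xi')\ge0.\tag{13}$$

Indeed, if (13) fails at $\xi_0$, then $\Gamma(\xi,\xi_0)<0$ for every $\xi$. Reflecting the state axis then restores (13) and preserves Step 1.

So, when $\ell$ normal agents are at $0$, the adversaries can give each of them a nonnegative input, wherever the other $F$ normal agents are.

*Step 3: lagging agents.* For $b,b'\in[-1,0)$, define

$$\sigma(b,b')=\inf_{\xi\in\mathbb R^F}f\big(b;\,b'^{[F-1]},0^{[\ell]},\xi\big),\qquad \psi(b)=\sup_{b'\in[-1,0)}\sigma(b,b').$$

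These functions are bounded by Assumption 1. Let $\psi^*=\limsup_{b\uparrow0}\psi(b)$, and choose $b_k\uparrow0$ with $\psi(b_k)\to\psi^*$.

Suppose that $\ell$ normal agents are at $0$ and another is at $b_k$. The adversaries can give the latter an input of at least $\psi(b_k)-1/k$, wherever the remaining $F-1$ normal agents are. To do so, $F-1$ adversaries send it a nearly optimal $b'$. The values of the last adversary and of the $F-1$ remaining normal agents then make up $\xi$. Since the adversaries are Byzantine, they can make such choices separately for each recipient.

*Step 4: a self-improving inequality.* Take a good pair $(b,0)$ with $-1\le b<0$, and consider the states $(b,b_k^{[F-1]},0^{[\ell]})$. The adversaries can simultaneously give:

- agent $1$ an input of at most $\sigma(b,b_k)+1/k\le\psi(b)+1/k$;
- each agent at $b_k$ an input of at least $\psi(b_k)-1/k$;
- each agent at $0$ a nonnegative input.

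Any limit point of these input vectors lies in $K_A(b,0^{[\nu-1]})$. So (12) gives

$$\psi(b)>\rho-\eta+\frac{F-1}{\nu-1}\,\psi^* .$$

Letting $b\uparrow0$ along good pairs and solving for $\psi^*$ yields

$$\psi^*\ge(\rho-\eta)\,\frac{\nu-1}{\nu-F}.$$

Finally, apply Steps 2 and 3 at the states $(b_k^{[F]},0^{[\ell]})$, which tend to $0$. This produces $w\in K_A(0)$ with $\langle w\rangle_{\mathcal N}\ge F\psi^*/\nu$. By (11),

$$\delta+\eta>\frac F\nu\cdot\frac{\nu-1}{\nu-F}\,(\rho-\eta).$$

Letting $\eta\downarrow0$ shows that $\delta/\rho$ is at least (6). ∎

### G. Proof of Theorem 4

Applying a uniformly random automorphism to a largest admissible set shows that $\mu n$ is at least its size. The reverse inequality follows by summing $\Pr[i\in A]$ over $i$.

Let $E(S,S')$ count the edges between disjoint sets $S$ and $S'$. The Rayleigh bound for $\lambda$, applied to $\mathbf 1_S-(|S|/n)\mathbf 1$, gives

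$$E(S,\mathcal V\setminus S)\ge\lambda|S|(1-|S|/n).$$

Every nonempty set of size at most $n/2$ is therefore $(3F+1)$-reachable. So Theorem 1 applies and gives the lower bound.

For the upper bound, use (4) with $S=S_M(x)$ and $y$ near $x$. Signs within $S$ cancel, so

$$\sum_{i\in S}u_i\le E(S,A)-E(S,\mathcal N\setminus S)=2E(S,A)-E(S,\mathcal V\setminus S).\tag{14}$$

Since $E(S,A)\le F|S|$, it follows that

$$\langle u\rangle_S\le2F-\lambda(1-|S|/n).\tag{15}$$

The same bound holds for $-\langle u\rangle_{S_m(x)}$, with $S=S_m(x)$. When $V(x)>0$ the two sets are disjoint, and adding the bounds gives $\rho=\lambda-4F$ in Lemma 2.

By (15), $\langle u\rangle_S$ can be positive only if $|S|>n(1-2F/\lambda)$. In that case (14) gives

$$\langle u\rangle_S\le\frac{d|A|}{|S|}\le\frac{\mu d\lambda}{\lambda-2F}=:\delta ,$$

and the lower mean is treated symmetrically. Since $(\lambda-2F)(\lambda-4F)\ge\lambda(\lambda-6F)$, we obtain $\delta/\rho\le\mu d/(\lambda-6F)$. ∎

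### H. Discussion of Filippov Solutions

The Filippov map is obtained from (1) by also intersecting over all deletions of null sets from $\mathbb B(x,\epsilon)$. It is contained in $K_A$, so all our upper bounds persist. It too is locally bounded, with a closed graph and nonempty compact convex values. Lemma 1(1) holds for it because the preimage of a null set under a coordinate projection is null. The proof of Theorem 1 uses no other property of $K_A$, which justifies Remark 2.
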